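# Influence spread for the independent cascade model is #P-hard on fixed two-way networks with large induced grid minors

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Chen and Wang (2012) proved that computing influence spread in the independent cascade model is #P-hard. Their reduction designs the network. In this article we prove hardness when the network and all its probabilities are fixed in advance, and only the seed set varies. We consider two-way networks, in which every tie carries a rational probability strictly between 0 and 1 in each direction. Suppose that such a network has encoding length $\ell$ and comes with an $r\times r$ grid as an induced minor. Then polynomially many exact spread values count the solutions of any CNF formula with up to $c_0r/\log^5\ell$ variables and clauses, for an absolute constant $c_0>0$. In particular, the problem is #P-hard on the square lattice for every fixed rational probability in $(0,1)$. Under a non-uniform exponential time hypothesis, we also obtain a classification of two-way networks that have bounded degree or exclude a fixed minor: the spread has circuits of quasi-polynomial size exactly when the treewidth is polylogarithmic.

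**Keywords** Influence spread · Independent cascade model · Counting complexity · Treewidth

## 1 Introduction

A company planning a word-of-mouth campaign usually works with one social network. It estimates once how strongly the members influence each other, and then compares many candidate sets of initial users. It could afford a long preprocessing of the network if each later comparison became fast.

Kempe et al. (2003) formalized such comparisons in the independent cascade (IC) model. Each newly activated node $u$ has one chance to activate each out-neighbor $v$, and succeeds with probability $pp(u,v)$. The *influence spread* of a seed set is the expected number of nodes that end up active. Wang et al. (2012, Theorem 1) showed that computing the spread is #P-hard. This led them to replace the network by local arborescences, on which a simple recursion is exact.

Their theorem shows that *some* networks are hard. It says nothing about the network that the company has. That network might be as regular as a lattice, it might have convenient probabilities, or it might admit a small data structure that answers every query. We show that, under standard complexity assumptions, none of these helps for a broad class of networks that are far from trees.

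### 1.1 Our contribution

Our main result, Theorem 1, is a deterministic reduction from #SAT that chooses nothing but seed sets. It works in any network with a given large induced grid minor on a two-way set of nodes (Definitions 1 and 2). The probabilities need not be equal, symmetric, or bounded away from 0 and 1. There are three consequences.

(a) Computing the spread is #P-hard on the full $n$-node square lattice, with any fixed rational probability in $(0,1)$ or with weighted cascade probabilities. Under the exponential time hypothesis (ETH), it cannot be done in time $2^{o(\sqrt n/\log^5 n)}$.

(b) Consider two-way networks that have bounded degree or exclude a fixed minor. Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, no sequence of them in which the $i$-th network has length $i^{O(1)}$ and treewidth at least $i$ has polynomial-size circuits for the spread. This allows unlimited preprocessing time.

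(c) For the same classes, under a non-uniform form of ETH, the spread has quasi-polynomial circuits if and only if the treewidth is polylogarithmic.

The main idea is to use seeds to cut an induced subgraph out of the network. Its paths have lengths and probabilities that we cannot control, so we work modulo primes. A sum-product argument shows that the seeds in a tree-like piece with polylogarithmically many branches can make that piece contribute almost any prescribed residue. With these pieces we cancel the uncontrolled probabilities and interpolate a polynomial. One of its coefficients counts minimum Steiner trees, and through them satisfying assignments.

### 1.2 Related work

The reduction of Wang et al. (2012) starts from two-terminal reliability, which is #P-complete by Valiant (1979). Provan (1986) proved reliability hard on planar graphs of degree three, and Amarilli (2022) gives a proof for undirected graphs with any fixed edge probability in $(0,1)$. Požar (2026b) shows that the spread is hard after only three steps. In all these results the reduction builds the graph.

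The closest line of research proves hardness on arbitrary families of large treewidth. This was done for graphical models by Chandrasekaran et al. (2008), for probabilistic queries by Amarilli et al. (2016), and for weighted matchings by Amarilli and Monet (2022). We share their use of a grid theorem. Their reductions, however, choose the weights, and can thereby switch off unwanted edges and build gadgets. To our knowledge, no earlier hardness result for the IC spread prescribes both the graph and the probabilities.

On the algorithmic side, exact evaluation is efficient for bounded pathwidth (Nakamura and Nishino 2026) and bounded treewidth (Požar 2026a). Consequence (c) is a converse to the latter. Randomized approximation is much easier. Two-terminal reliability has an FPRAS (Feng et al. 2026), and a $(1-1/e-\epsilon)$-approximate seed set can be found in nearly linear time for fixed $\epsilon$ (Borgs et al. 2014; Seddighin 2026; Zhang 2026). Our results concern exact values only.

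Several of our tools are borrowed. Lemma 1 adapts the pendant node of Wang et al. (2012). Lemma 2 uses planar crossovers (McColl 1981) and a curve through the variables, in the style of Lichtenstein (1982). Lemma 3 is a standard type of argument about induced walls (see Aboulker et al. 2021). Lemma 4 follows the incidence method of Elekes (1997), iterated along a tree as in Barak et al. (2006).

*Paper organization.* Section 2 gives the model and the main theorem. Section 3 turns a formula into an induced subgraph of the network. Section 4 shows how seeds control this subgraph and completes the proof. Section 5 derives the consequences, and Sect. 6 lists open questions.

## 2 IC model and main theorem

A *network* is a directed graph $G=(V,E)$ with rational probabilities $p_{uv}=pp(u,v)\in(0,1]$ on its edges. We put $p_{uv}=0$ for non-edges, and write $\ell\ge2$ for the length of the binary encoding of $G$. Two nodes are *adjacent* if an edge joins them in either direction. Degree, connectivity, minors and treewidth refer to this undirected graph.

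We use the live-edge form of the model (Kempe et al. 2003). Each edge is independently *live* with its probability. The spread $\sigma_G(S)$ is the expected number of nodes reachable from $S$ along live edges.

**Definition 1** (Two-way set) A set $X\subseteq V$ is *two-way* if adjacent nodes of $X$ are joined in both directions, and no edge with its head in $X$ has probability 1. The network is two-way if $V$ is.

An undirected graph with a uniform probability in $(0,1)$, or with trivalency probabilities, is two-way. So is an undirected graph of minimum degree at least two with the weighted cascade probabilities $p_{uv}=1/\deg(v)$.

**Definition 2** (Grid model) An *$r\times r$ grid model* assigns disjoint, nonempty, connected sets $X_g\subseteq V$ to the vertices $g$ of the $r\times r$ grid. Two sets contain adjacent nodes, one in each, exactly when their grid vertices are adjacent. Thus the model exhibits the grid as an induced minor.

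**Theorem 1** *There are an absolute constant $c_0>0$ and a deterministic algorithm with the following property. The input consists of a network $G$ of encoding length $\ell$, an $r\times r$ grid model whose union is two-way, and a CNF formula $\varphi$ with at most $t$ variables and at most $t$ clauses, where*
$$1\le t\le c_0\,r/\log^5\ell .$$
*In time $\ell^{O(1)}$ the algorithm lists seed sets $S_1,\dots,S_m$, and from $\sigma_G(S_1),\dots,\sigma_G(S_m)$ it computes the number $\#\varphi$ of satisfying assignments. Every seed lies in the model or is adjacent to it.*

The spread is a sum over all nodes, so our first step is to isolate one term. For a node set $A$, a node $x\in A$ and node weights $y_v$, define
$$Z_{A,x}(y)=\mathbb E\Big[\prod_{v\in R}y_v\Big],$$
where $R$ is the set of nodes that reach $x$ along live edges inside $A$, including $x$.

Let $W$ be a two-way set containing nodes $x,x_1,x_2$. Assume that within $W$ the neighbors of $x_1$ are exactly $x$ and $x_2$, and the only neighbor of $x_2$ is $x_1$. Put $W'=W\setminus\{x_1,x_2\}$, and let $\partial W$ be the set of nodes outside $W$ that are adjacent to $W$. For $v\in W$ let
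$$k_v=\prod_{u\notin W}(1-p_{uv})>0 .$$
For $U\subseteq W'$ with $x\in U$, let $Z(U)$ be the value of $Z_{W',x}$ at the weights $y_v=k_v$ for $v\in U$ and $y_v=0$ for $v\notin U$.

**Lemma 1** *The number $Z(U)$ can be computed in polynomial time from the spreads of three explicit seed sets contained in $W\cup\partial W$.*

*Proof* For $j=0,1,2$, take as seeds all nodes of $W\cup\partial W$ except $U$ and the nodes $x_i$ with $1\le i\le j$. Let $\Phi_j$ be the expected number of inactive nodes, which is $|V|$ minus the spread. In each case, $Z(U)$ is the probability that $x$ stays inactive when the edge $(x_1,x)$ is deleted.

Abbreviate $k_i=k_{x_i}$ and $p_{ij}=p_{x_ix_j}$. Let $s_j$ be the probability that no seed reaches $x_1$ by a live path avoiding $x$. Then
$$s_0=0,\qquad s_1=k_1(1-p_{21})>0,\qquad s_2=k_1(1-p_{21}+p_{21}k_2).$$
Nodes outside $W$ are unaffected by $j$, because all of $\partial W$ is seeded. For a node of $W'$, the probability of staying inactive is an affine function of $s_j$.

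Put $\eta=1-p_{xx_1}(1-Z(U))$. The node $x_1$ stays inactive with probability $\eta s_j$, and $x_2$ is a seed unless $j=2$. Hence, for some $B$ independent of $j$,
$$\Phi_1-\Phi_0=(B+\eta)s_1,\qquad \Phi_2-\Phi_0=(B+\eta)s_2+k_2(1-p_{12}+p_{12}k_1\eta).$$
The first equation gives $B+\eta$. The second then gives $\eta$, and hence $Z(U)$. □

## 3 From a formula to an induced subgraph

### 3.1 Counting Steiner trees

**Definition 3** (Coherent instance) Let $\Gamma$ be an orientation of a connected simple graph, with positive integer costs $c_e$ and nonzero rational weights $\lambda_e$ on its arcs. It has one *root*, whose in- and out-degree are $(1,0)$. Every other vertex is a *source* $(0,1)$, a *fork* $(1,2)$ or a *merge* $(2,1)$. A *Steiner tree* is a subtree, ignoring directions, that contains the root and all sources. We call $\Gamma$ *coherent* if in every minimum-cost Steiner tree all arcs point toward the root. Its *value* is the sum of $\prod_{e\in\tau}\lambda_e$ over the minimum-cost Steiner trees $\tau$.

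An *orthogonal drawing* represents vertices by grid points and edges by internally disjoint grid paths.

**Lemma 2** *From $\varphi$ one can construct in polynomial time a coherent instance of value $\#\varphi$, with costs $t^{O(1)}$, together with an orthogonal drawing in a grid of side $O(t)$.*

*Proof* We may assume that $\varphi$ has a variable and a clause. We pass through a circuit and a vertex cover problem.

*The circuit.* Take an array of square tiles, with a row for each variable and a column for each clause. A tile receives its variable from the left. From above it receives a flag that records whether its clause is already satisfied. It passes the variable to the right and the updated flag down.

A tile needs only a planar circuit of constant size, made of NAND gates with one or two inputs. Indeed, four NAND gates form a planar XOR, and three XORs cross two wires (McColl 1981). Draw all wires monotonically in the diagonal direction, so that the wires entering a gate are consecutive around it.

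Start each column with an extra input and end it by negating the flag. Call these extra inputs and final gates *checked*. The satisfying assignments correspond to the evaluations in which all checked nodes are 0.

*Vertex covers.* Form a graph $H$ from the circuit nodes and wires, and give these nodes weight $\omega_v=1$. For each gate, add a vertex of weight $-1$ adjacent to the gate and its inputs. Draw its edges alongside the incoming wires, between them if there are two. To each checked node attach a pendant vertex of weight $-1$. The graph $H$ is plane, connected and of bounded degree.

Give a vertex cover with indicator $\chi$ the weight $\prod_v\omega_v^{\chi_v}$. Summing over the state of an added vertex with neighborhood $A$ gives the factor $-1+\prod_{v\in A}\chi_v$. This is 0 if $\chi$ equals 1 on all of $A$, and $-1$ otherwise. So a gate must be 0 when all its inputs are 1, and checked nodes must be 0. The wires force a gate to be 1 when some input is 0. The total weight of the covers is therefore $\pm\#\varphi$, with a known sign.

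*The instance.* Fix a spanning tree $H_0$ of $H$. Take the boundary of a thin disc around $H_0$, and dent it inward at one angle of each vertex until it touches that vertex. The resulting simple closed curve $J$ passes through all vertices. Tree edges lie inside $J$, and every other edge crosses $J$ twice. Subdivide at the crossings to get a graph $H'$. Each non-tree edge becomes three edges, lying inside, outside and inside $J$.

At each vertex of $H'$, replace a short piece of $J$ by two parallel paths, the *inner* and *outer* branches. Cut $J$ at one other point and direct it, branches included, from one cut end to the other. The first end is a source and the second is the root.

For each inside edge of $H'$, attach its ends to new vertices on the inner branches of its endpoints, preserving the planar order. For outside edges use the outer branches. Subdivide each of these edges by a fork whose two out-arcs lead to the branches, and give the fork a pendant source. This is $\Gamma$. It is plane. It is also simple, since every inner branch has been subdivided.

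If two parallel branches have $i$ and $j$ arcs, give their arcs costs $j$ and $i$ respectively, so that both branches cost $ij$. Call the arcs that lead from the new forks to the branches *connectors*. All remaining arcs cost 1. The connectors get one common cost that exceeds the total cost of all other arcs.

A Steiner tree contains at least one connector for each edge of $H'$, and some Steiner tree contains exactly one for each. Hence a minimum tree contains exactly one for each. It must then follow $J$ from end to end, through one full branch of every pair. All such routes have the same cost. The resulting lower bound is attained exactly when every chosen connector ends on the route and no other branch arc is used. This is possible: choose the inner branches at the vertices of $H$ and the outer branches at the subdividing vertices. So these are all the minimum trees, and $\Gamma$ is coherent.

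Let $\chi_v=1$ when the route takes the inner branch at $v$. An inside edge $uv$ has $\chi_u+\chi_v$ usable connectors, and an outside edge has $2-\chi_u-\chi_v$. After summing over its subdividing vertices, a non-tree edge $uv$ contributes
$$\sum_{a,b\in\{0,1\}}(\chi_u+a)(2-a-b)(b+\chi_v)=\chi_u+\chi_v+4\chi_u\chi_v .$$
Thus an uncovered edge of $H$ contributes 0. A covered edge contributes $2^{\chi_u+\chi_v-1}$ if it is in $H_0$, and $6^{\chi_u+\chi_v-1}$ otherwise.

If a vertex $v$ of $H$ meets $i$ tree edges and $j$ other edges, give the first arc of its inner branch the weight $\omega_v2^{-i}6^{-j}$. Give the arc into the root the weight $\pm2^{|E(H_0)|}6^{|E(H)\setminus E(H_0)|}$, with the sign found above. All other weights are 1. The value is now $\#\varphi$.

*The drawing.* All of $\Gamma$ is drawn close to $H$, with at most two strands of $J$ beside each edge. So each tile holds $O(1)$ vertices, and its boundary is crossed $O(1)$ times. Move the crossings to standard positions on the sides. Then only finitely many pictures occur in a tile, up to homeomorphisms that fix its boundary. Since degrees are at most three, each picture has an orthogonal drawing on a fixed refinement of the tile. Assembling these gives the required drawing. □

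### 3.2 Embedding the instance

Fix an integer $D$. A *tuning tree* is a complete binary tree with $D$ levels of branching vertices. Build a graph $\Lambda$ from $\Gamma$ as follows. Subdivide every arc twice, and join each subdividing vertex to the top of its own tuning tree. Also identify each source with the top of its own tuning tree. All degrees in $\Lambda$ are 1 or 3.

A *realization* of $\Lambda$ is obtained by replacing each edge by a path with at least $L_0$ nodes, and then replacing some vertices of degree three by triangles, with one path ending at each corner. Here $L_0\ge6$ is an absolute constant fixed in Sect. 4.1. We cannot choose the path lengths or the places where triangles occur.

**Lemma 3** *There is an absolute constant $C_0$ such that, if $r\ge C_02^Dt$, one can find in polynomial time an induced subgraph of $G$ that lies in the grid model and is a realization of $\Lambda$.*

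*Proof* A tuning tree has an orthogonal drawing in a box of side $O(2^D)$, with its top on the boundary. Scale the drawing of $\Gamma$ by $O(2^D)$ and place these boxes beside the arcs and sources. Each original grid square receives $O(1)$ boxes, so they fit. Now scale by $L_0+3$. This gives a subdivision of $\Lambda$ that is an induced subgraph of the $r\times r$ grid, with at least $L_0+2$ interior vertices on each edge.

For an edge $e=uv$ of $\Lambda$, consider the union of the sets $X_g$ over its interior vertices. In this union take a shortest path $P_e$ from a node adjacent to $X_u$ to a node adjacent to $X_v$. It is induced and has at least $L_0+2$ nodes. Only its first node is adjacent to $X_u$, and only its last to $X_v$. No edges join different paths $P_e$.

Let $v$ have degree three. Consider $X_v$ together with the first two nodes of each of its three paths. In this connected graph the second nodes $t_1,t_2,t_3$ have degree one. Take a shortest $t_1$–$t_2$ path $P$. Then take a shortest path from $t_3$ to a node $u$ that has a neighbor on $P$.

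If $u$ has one neighbor on $P$, the two paths induce a subdivided claw. If its first and last neighbors on $P$ are consecutive, they induce a triangle with three legs. Otherwise, delete the nodes of $P$ strictly between these two neighbors, which leaves a subdivided claw centered at $u$. In every case the legs end at $t_1,t_2,t_3$. These pieces and the remaining parts of the paths $P_e$ form the realization. □

We now name the parts of the realization. A claw center or triangle is a *junction*. Once one of its three paths is singled out, the end of that path is the *apex*. The two neighbors of the apex off that path are the *feet*. The feet are adjacent in a triangle and non-adjacent in a claw.

- **Valves.** Each arc of $\Gamma$ carries two junctions, with the paths toward their tuning trees singled out. The apex and feet of such a junction form a *valve*. The *front* valve is nearer the head of the arc, and the *rear* valve is nearer the tail. The foot facing the other valve is the *inner port* $a$. The other foot is the *outer port* $b$.
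- **The target.** Let $x$ be the outer port of the front valve on the arc into the root. Let $x_1,x_2$ be the next two nodes beyond it, and discard the rest of that path. What remains of the realization is the set $W$ of Lemma 1.
- **Tuners.** Each tuning tree gives a pendant part of $W$, called a *tuner*. Its *top node* is the apex of a valve or, at a source, the outer port of the rear valve.
- **Cells.** The *core* is what remains of $W'$ when each tuner is reduced to its top node. Removing the valve apexes and all edges within valves splits the core into *cells*. Each arc has a *middle cell*, which is the path between its inner ports. Each vertex of $\Gamma$ has a *main cell*. The main cell of the root or of a source is a single node.

## 4 Controlling the subgraph with seeds

### 4.1 Tuners

Root a tuner at its top node. Then the two feet of each junction in the tuner are the children of its apex. A *setting* chooses a nonempty initial segment of each path from a lowest foot to a leaf. The other nodes of these paths become seeds. Given settings of all tuners, let $U$ be the set of non-seed nodes of $W'$.

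For a node $v$ of a tuner, let $\operatorname{val}(v)=Z_{A,v}(y)$, where $A$ consists of $v$ and its descendants, and $y$ is as in the definition of $Z(U)$. The *value of the tuner* is that of its top node. A tuner meets the rest of $W'$ only at its top node, and its edges are independent of the other edges. Therefore
$$Z(U)=Z_{\mathrm{core},x}(y),\tag{4.1}$$
where each top node has the value of its tuner as weight, and every other node $v$ has weight $k_v$.

If $v$ has one child $u$, then
$$\operatorname{val}(v)=k_v\big(1-p_{uv}+p_{uv}\operatorname{val}(u)\big).\tag{4.2}$$
Suppose instead that $v$ has children $v_1,v_2$. Using only the edges among these three nodes, let $g_{ij}$ be the probability that the indicators of "$v_1$ reaches $v$" and "$v_2$ reaches $v$" equal $i$ and $j$. All four numbers are positive, and
$$\operatorname{val}(v)=k_v\sum_{i,j\in\{0,1\}}g_{ij}\operatorname{val}(v_1)^i\operatorname{val}(v_2)^j=A_v+k_vg_{11}f_1f_2,\tag{4.3}$$
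where
$$f_1=\operatorname{val}(v_1)+\frac{g_{01}}{g_{11}},\qquad f_2=\operatorname{val}(v_2)+\frac{g_{10}}{g_{11}},\qquad A_v=k_v\Big(g_{00}-\frac{g_{10}g_{01}}{g_{11}}\Big).$$
We call $f_1,f_2$ the *inputs* of the junction. With $p_i=p_{v_iv}$ we have
$$g_{00}=(1-p_1)(1-p_2),\quad g_{11}\ge p_1p_2,\quad g_{10}\le p_1(1-p_2),\quad g_{01}\le(1-p_1)p_2 ,$$
so $A_v\ge0$. By (4.2) and (4.3), the input $f$ directly above a junction with inputs $f_1,f_2$ thus satisfies
$$f=\mu(f_1f_2+\nu)\qquad\text{with }\mu>0,\ \nu>0.\tag{4.4}$$
The constants $\mu,\nu$ do not depend on the setting. Since $\nu\ne0$, this recursion mixes addition with multiplication.

We use two bounds on the number $I$ of incidences between points and $n$ distinct lines in $\mathbb F_q^2$, for a prime $q$.

- (Stevens and de Zeeuw 2017, Theorem 4) There is an absolute constant $C\ge1$ with the following property. If the points form a product of sets of sizes $a\le b$, with $ab^2\le n^3$ and $an\le q^2/C$, then $I\le C(a^{3/4}b^{1/2}n^{3/4}+n)$.
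- (Vinh 2011) For any $m$ points, $I\le mn/q+\sqrt{qmn}$.

Fix an integer $N_0\ge2C$ such that $N^{3/2}/(4C^2)\ge N^{4/3}+1$ for all $N\ge N_0$. Put $L_0=N_0+4$. Call a prime *good* for a list of rationals if it divides no denominator of a probability of $G$, and no numerator or denominator of a nonzero member of the list.

**Lemma 4** (Tuning) *There is an absolute constant $q_0$ with the following property. Let $Q\ge4$ and $D=2\lceil\log_{4/3}\log_2Q\rceil+5$. For each tuner one can compute a list of rationals of total length $\ell^{O(1)}$, this bound being independent of $D$. For every prime $q\in[q_0,Q]$ that is good for the list, the values of the tuner cover all residues modulo $q$ with at most one exception. A setting for each covered residue can be found in time $(\ell q)^{O(1)}$.*

*Proof* On a leaf path, consider the initial segments with $1,\dots,N_0+1$ nodes. By (4.2), they give strictly increasing values. Put the differences of these values in the list. Add the shifts $g_{01}/g_{11}$ and $g_{10}/g_{11}$, and all constants $\mu,\nu$. The value of the tuner is an affine function, with positive slope, of the product of the inputs of its highest junction. Add its two coefficients as well. The tuner is a subgraph of $G$, so the list has length $\ell^{O(1)}$.

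Number the levels of junctions $1,\dots,D$ from the bottom. Let $m_h$ be the least number of residues attained by an input at level $h$. Then $m_1\ge N_0+1$. Different subtrees can be set independently. Fixing $f_2\ne0$ in (4.4) shows that $m_{h+1}\ge m_h$.

Let $1\le N\le m_h-1$. Applying (4.4) twice shows that the residues of an input at level $h+2$ contain an invertible affine image of
$$B=\{(f_1f_2+\nu)f_3:\ f_i\in F_i\}.$$
Here $\nu\ne0$, and $F_1,F_2,F_3$ are sets of $N$ nonzero residues. In particular, $|B|\ge N$. The $N^2$ lines $X\mapsto f_2f_3X+\nu f_3$ are distinct, and each contains $N$ points of $F_1\times B$. So there are at least $N^3$ incidences.

Put $N_*=\lfloor(q^2/C)^{1/3}\rfloor$, and suppose that $N_0\le N\le N_*$. Either $|B|>N^{5/2}$, or the first incidence bound applies and gives
$$N^3\le C\big(N^{9/4}|B|^{1/2}+N^2\big).$$
In both cases $|B|\ge N^{3/2}/(4C^2)$. Hence $m_{h+2}-1\ge N^{4/3}$.

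Choose $q_0$ so that $N_*\ge N_0$ and $N_*^{4/3}\ge3q^{2/3}$ for $q\ge q_0$. Let $j=\lceil\log_{4/3}\log_2Q\rceil$. Since $2^{(4/3)^j}\ge Q$, iteration gives $m_{2j+1}-1\ge N_*$. One more step gives $m_{2j+3}-1\ge3q^{2/3}$. For $N=m_{2j+3}-1$, the second incidence bound and $|B|\le q$ yield
$$N^3\le N^3|B|/q+qN^{3/2}.$$
Thus $m_D\ge(1-3^{-3/2})q>0.8q$.

Each input of the highest junction therefore attains more than half of $\mathbb F_q^*$. By the pigeonhole principle, their product attains all of $\mathbb F_q^*$. So the tuner misses at most one residue. To find the settings, work upward and keep one setting for each residue attained at each node. □

### 4.2 Valves

By (4.1) and Lemma 4, the weights of the top nodes are almost arbitrary modulo $q$. We now choose them as functions of a formal variable $z$. This subsection works over the rationals.

Consider a valve with inner port $a$, outer port $b$, and apex $o$ of weight $y$. Write $a\Rightarrow b$ if $a$ reaches $b$ along live edges of the valve. The apex contributes the factor $y$ exactly when it has a live edge to a port that reaches $x$. Three expectations over the edges of the valve will be needed.

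If both ports reach $x$, the event $a\Rightarrow b$ has weight $T_{ab}(y)=\alpha+\beta y$, where
$$\alpha=p_{ab}(1-p_{oa})(1-p_{ob}),$$
$$\beta=p_{ab}\big(1-(1-p_{oa})(1-p_{ob})\big)+(1-p_{ab})p_{ao}p_{ob}>0 .$$
Likewise, the event $b\Rightarrow a$ has an affine weight $T_{ba}(y)$ with positive slope. If only $b$ reaches $x$, the failure of $a\Rightarrow b$ has weight
$$T_0(y)=(1-p_{ab})\big(1-p_{ob}+p_{ob}(1-p_{ao})y\big).$$

Let $y^*=-\alpha/\beta$ be the root of $T_{ab}$. For a claw, $y^*=0$. For a triangle it is negative. In both cases,
$$T_0(y^*)>0.\tag{4.5}$$
This is clear for a claw. For a triangle, $\beta\ge p_{ab}p_{ob}$ gives $p_{ob}|y^*|\le(1-p_{oa})(1-p_{ob})<1-p_{ob}$, which proves (4.5).

Multiply all costs of $\Gamma$ by $|E(\Gamma)|+1$. Let $c^*$ be the minimum cost of a Steiner tree, let $s$ be the number of sources, and put $K=c^*+1$. Assign weights to the top nodes as follows, where each valve uses its own root $y^*$.

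- The node of each source cell gets $z^{-K}$.
- The apex of the rear valve of an arc $e$ gets $y^*+z^{c_e-1}$.
- The apex of the front valve of $e$ gets $y^*+\theta_ez^{d_e}$. Here $d_e=1$ if the rear valve has $T_{ba}(y^*)=0$, and $d_e=c_e$ otherwise. The rational $\theta_e\ne0$ is chosen below.

Let $P(z)$ be the resulting Laurent polynomial $Z_{\mathrm{core},x}$. The *order* of a Laurent polynomial is its lowest exponent.

Crossing $e$ from tail to head uses $T_{ba}$ at the rear valve and $T_{ab}$ at the front valve. By the choice of $d_e$, their product has order exactly $c_e$. Its lowest coefficient is $\theta_e$ times a known nonzero rational. Crossing $e$ in the other direction uses $T_{ab}$ at the rear valve, so it has order at least $c_e-1$. Every factor $T_{ab}$ has order at least 1.

**Lemma 5** *One can compute nonzero rationals $\theta_e$ in time $\ell^{O(1)}$ such that the coefficient of $z^{c^*-Ks}$ in $P(z)$ is the value of $\Gamma$.*

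*Proof* We expand $P$ by a search from $x$, identify the lowest terms, and then cancel their unwanted factors.

*The expansion.* Condition on the set $\xi$ of live edges inside the cells, and start with $R=\{x\}$. While some unexamined valve has a port in $R$, examine the first such valve in a fixed order. If both ports are in $R$, do nothing. Otherwise, *test* whether the other port reaches the port in $R$ through the valve. On success, add to $R$ the other port and all nodes of its cell that reach it in $\xi$. At the end, $R$ is the set of cell nodes that reach $x$.

A *run* is a sequence of test outcomes. Given $\xi$, a run determines $R$. It is an intersection of events that concern different valves, and these are independent. Its contribution is therefore $\prod_{v\in R}y_v$ times one factor for each valve. This factor is

- $T_{ab}$ or $T_{ba}$, if the valve passed a test in that direction;
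- $T_0$, if finally $b\in R$ and $a\notin R$;
- 1, if neither port is in $R$;
- some affine function of the apex weight in the remaining cases.

All valve factors are polynomials in $z$.

*The lowest terms.* A run that misses a source has order at least $-K(s-1)>c^*-Ks$. So only runs that reach all sources, and whose successful tests have total order at most $c^*$, can contribute. Consider such a run.

Take a main cell, other than the root, that meets $R$. It was first entered from a middle cell. That middle cell was entered earlier through its other valve, from another main cell, which we call the parent. These parent relations form a Steiner tree $\tau$, each of whose arcs has been crossed in the direction of the root.

The tests on $\tau$ have total order at least $\operatorname{cost}(\tau)-|E(\Gamma)|$. All costs are multiples of $|E(\Gamma)|+1$, so $\tau$ is a minimum tree. By coherence, each of its arcs is crossed from tail to head. The tests on $\tau$ thus have total order exactly $c^*$. On any other arc, the first successful test would have a factor $T_{ab}$, which has positive order. Hence no other test succeeds.

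Conversely, fix a minimum tree $\tau$. Each of its cells, other than the root, has an *exit port* toward the root. Call its other ports on $\tau$ the *entry ports*. A run whose successes are exactly the forward tests on $\tau$ exists if and only if, in every such cell, all entry ports reach the exit port in $\xi$. This follows by induction from the root, since each cell is entered only through its exit port. The run is then unique, and within each cell $R$ is the set of nodes that reach the exit port. The middle cells outside $\tau$ do not meet $R$.

The expectation over $\xi$ now factors over the cells. A middle cell on $\tau$ gives a positive constant, the root gives $k_x$, and each source gives $z^{-K}$. A fork or merge $v$ on $\tau$ gives
$$w_v=\mathbb E\Big[\mathbf 1\{\text{all entry ports lie in }R_v\}\prod_{u\in R_v}k_u\prod_{b}T_0(y^*)\Big].$$
Here $R_v$ is the set of nodes of the cell that reach its exit port. The last product is over the ports $b\in R_v$ whose arcs are not in $\tau$, each with its own valve. By (4.5), $w_v>0$. It depends only on which arcs at $v$ belong to $\tau$. It can be computed by applying (4.2) and (4.3) to the cell rooted at its exit port, with indeterminate weights on the other two ports.

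The required coefficient is therefore
$$k_x\sum_{\tau}\ \prod_{e\in\tau}\theta_e\pi_e\prod_{v}w_v,\tag{4.6}$$
where $\tau$ runs over the minimum trees, $v$ runs over their forks and merges, and the $\pi_e$ are known nonzero rationals.

*Cancellation.* We write each $w_v$ as a product of numbers $\gamma_{v,e}$, one for each arc $e$ of $\tau$ at $v$.

At a fork, $\tau$ uses the in-arc and exactly one out-arc. Give the in-arc the number 1, and give each out-arc the corresponding value of $w_v$.

At a merge, $\tau$ uses the out-arc together with the first in-arc, the second, or both. Let $w_1,w_2,w_{12}$ be the three values. Give the first and second in-arcs the numbers $w_{12}/w_2$ and $w_{12}/w_1$, and give the out-arc $w_1w_2/w_{12}$. All three products are then correct.

Finally, put $\gamma_{v,e}=k_x$ at the root and $\gamma_{v,e}=1$ at the sources. For $e=(u,v)$ choose
$$\theta_e=\frac{\lambda_e}{\pi_e\,\gamma_{u,e}\,\gamma_{v,e}}.$$
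Then (4.6) equals $\sum_\tau\prod_{e\in\tau}\lambda_e$. □

### 4.3 The complete reduction

Put $\Delta=Ks+2\sum_ec_e$. Then $z^{Ks}P(z)$ is a polynomial of degree at most $\Delta$. Algorithm 1 collects the steps. The constant $\kappa$ is fixed in the proof below.

**Algorithm 1** CountBySeeds($G$, grid model, $\varphi$)

1. Set $Q=9\ell^{2\kappa}$, and choose $D$ as in Lemma 4.
2. Construct $\Gamma$, the set $W$ and the numbers $\theta_e$ (Lemmas 2, 3 and 5).
3. Choose $t+1$ primes in $(\ell^\kappa,Q]$ that are good for all tuner lists and for all $y^*$ and $\theta_e$.
4. For each chosen prime $q$:
   - Find $\Delta+1$ points $z\in\mathbb F_q^*$ at which every tuner can attain its prescribed weight.
   - At each point, set the tuners and obtain $P(z)\bmod q$ from three spread values (Lemma 1).
   - Interpolate, and read off the coefficient of $z^{c^*}$ in $z^{Ks}P(z)$.
5. Combine the residues by the Chinese remainder theorem.

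*Proof of Theorem 1* Whenever the realization exists, $\Delta$ and the total length of the numbers in step 3 are bounded by a polynomial in $\ell$ that does not depend on $D$. Choose the absolute constant $\kappa$ so that $\ell^\kappa$ is at least each of $2\Delta+1$, $t+1$, $q_0$, and the number of primes that are not good. There are at least $\sqrt Q=3\ell^\kappa$ primes up to $Q$, so step 3 succeeds.

Since $\log_{4/3}4<5$, we have $2^D=O(\log^5\ell)$. For a small enough $c_0$, Lemma 3 therefore applies, and the realization exists.

Fix a chosen prime $q$. Each tuner misses at most one residue. The weight of a valve apex on an arc $e$ takes that residue for at most $c_e$ values of $z$. The weight of a source takes it for at most $K$ values. So at most $\Delta$ points are excluded, and at least $q-1-\Delta\ge\Delta+1$ remain.

At each remaining point, Lemma 4 supplies the settings, and (4.1) gives $Z(U)\equiv P(z)\pmod q$. All denominators in this congruence are invertible modulo $q$. Lemma 1 computes $Z(U)$ exactly, before it is reduced.

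By Lemmas 2 and 5, interpolation yields $\#\varphi\bmod q$. The product of the $t+1$ primes exceeds $2^t\ge\#\varphi$, so step 5 returns $\#\varphi$. Every step takes time $\ell^{O(1)}$. The seed sets lie in $W\cup\partial W$ and do not depend on earlier answers. □

## 5 Consequences for fixed networks

**Corollary 1** (Lattices) *Fix a rational $p\in(0,1)$. Give the $n$-node square lattice either the probability $p$ in both directions of every edge, or the weighted cascade probabilities. Computing the spread of a given seed set is #P-hard, even for seed sets of size at most $n^\epsilon$, for any fixed $\epsilon>0$. Under ETH, the spread of arbitrary seed sets cannot be computed in time $2^{o(\sqrt n/\log^5n)}$.*

*Proof* The lattice is two-way, and each square sub-box is a grid model. In a lattice with $n=t^{O(1)}$ nodes, Theorem 1 needs a sub-box of side $r=O(t\log^5t)$ and at most $(r+2)^2$ seeds. Taking $n\ge(r+2)^{2/\epsilon}$ proves the first claim.

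For the second claim take $n=r^2$. The stated running time would decide 3-SAT with $t$ variables and clauses in time $2^{o(t)}$. This contradicts ETH by the sparsification lemma (Impagliazzo et al. 2001). □

To allow preprocessing, let $\operatorname{size}(G)$ be the least size of a Boolean circuit that maps the indicator vector of $S$ to $\sigma_G(S)$. The circuit may depend on $G$ in any way.

The *non-uniform counting ETH* is the following hypothesis. For some $\delta>0$ and all large $t$, counting the solutions of CNF formulas with at most $t$ variables and $t$ clauses requires circuits of size $2^{\delta t}$.

**Corollary 2** (Treewidth) *Let $\mathcal C$ be a class of two-way networks that has bounded degree or excludes a fixed minor. Put $\rho=1/10$ in the first case and $\rho=1$ in the second.*

*(i) Let $G_1,G_2,\ldots\in\mathcal C$, where $G_i$ has encoding length $i^{O(1)}$ and treewidth at least $i$. If $\operatorname{size}(G_i)=i^{O(1)}$, then $\#\mathrm P\subseteq\mathrm{FP/poly}$.*

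*(ii) Under the non-uniform counting ETH, every $G\in\mathcal C$ of treewidth $w$ and encoding length $\ell$ satisfies*
$$\Omega\big(w^\rho/\log^5\ell\big)-O(\log\ell)\ \le\ \log\operatorname{size}(G)\ \le\ O(w^2+\log\ell).$$
*Under this hypothesis, a family in $\mathcal C$ therefore has circuits of size quasi-polynomial in $\ell$ if and only if its treewidth is polylogarithmic in $\ell$.*

*Proof* Korhonen (2023, Theorem 1) gives a function $f(r,d)=O(r^{10}+2^{d^5})$ such that every graph of maximum degree at most $d$ and treewidth at least $f(r,d)$ has an $r\times r$ grid model. For graphs excluding a fixed minor, a treewidth threshold linear in $r$ suffices (Fomin et al. 2011, in the form stated by Korhonen 2023). So $G$ has a grid model with $r=\Omega(w^\rho)$.

Hard-wire $G$ and this model into Algorithm 1, and answer the queries with copies of a smallest circuit for $\sigma_G$. This gives a circuit of size $\ell^{O(1)}\operatorname{size}(G)$ for #SAT with $t=\lfloor c_0r/\log^5\ell\rfloor$. Part (i) and the lower bound in (ii) follow. When $t$ is below a constant, the lower bound is trivial.

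Given a tree decomposition of width $w$, all activation probabilities can be computed with $|V|\,2^{O(w^2)}$ arithmetic operations (Požar 2026a, Theorem 3.5). The numbers involved are probabilities of live-edge events, so they have $O(\ell)$ bits. Hard-wiring the decomposition gives the upper bound. □

The restrictions in Corollary 2 cannot simply be dropped. On a complete graph with a uniform probability, the spread depends only on $|S|$. If all edges of a bipartite graph point from one side to the other, the spread has a closed formula, whatever the treewidth. Large seed sets are also necessary: on a fixed network, the answers for sets of size at most $k$ fit in a table with $|V|^{O(k)}$ entries.

## 6 Future work

One direction is to classify networks with one-way ties. The bipartite example shows that undirected treewidth is not the right parameter for them. Another is to narrow the gap between the bounds of Corollary 2. For bounded degree, the exponent $1/10$ comes entirely from the induced grid theorem, since Theorem 1 loses only a polylogarithmic factor relative to the side of the grid. Finally, our reduction uses exact values, while sampling gives inverse-polynomial accuracy. It remains open how the cost on a fixed network grows between these two levels of precision.
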